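# Bayesian clustering of non-spherical data in high dimension: exact recovery, merging and shattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior over partitions in Gaussian clustering with a Normal-inverse-Wishart prior, when the dimension $d$ and the sample size $N$ are both large. The data come from a bounded number of populations of comparable size, with well-conditioned, non-spherical covariances and polynomially bounded means. They need only satisfy a Hanson–Wright inequality, so they need not be Gaussian. No separation is assumed. Let $\lambda$ be the explicit Occam penalty of one cluster per data point. We prove that if $N/d$ is large and $\log N\ll\lambda\ll d$, the posterior concentrates on partitions whose clusters are exact unions of populations. The merged populations are found by minimising a mean-field entropy plus $\lambda$ per cluster. This gives a sharp threshold for the posterior to recover the number of clusters and every label. The result holds for uniform, Dirichlet process and Pitman–Yor partition priors. For a suitable prior scale the window is $d\ll N\ll d^2$, and it includes small fixed $d/N$. Its upper end is optimal up to a constant. For the usual weakly informative prior we also locate the lower end: a sharp transition, at $N$ of order $d\log d$, below which populations shatter into clusters of size $o(d)$.

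## 1. Introduction

Model-based Bayesian clustering assigns a probability to every partition of $N$ points in $\mathbb R^d$, and so promises to infer the clusters and their number together [1]. Mozeika and Coolen treated this posterior as a Gibbs measure with the data as disorder. Their mean-field [2] and replica [3] theories describe the limit $N\to\infty$ at fixed $d$. In an experiment with $d=500$ and $N=3000$, their algorithm found too many clusters, while the Bayesian information criterion (BIC) found only one. They asked whether a finite ratio $d/N$ makes clustering easier or causes overfitting, and how likely the inferred partition is to be wrong [3].

Much of the rigorous literature on such posteriors is negative. At fixed $d$, Dirichlet process and Pitman–Yor mixtures with fixed parameters are inconsistent for the number of clusters, even when the cluster model is correct [4, 5]. A hyperprior can repair this in some models [6]. If the cluster model is slightly wrong, however, the posterior number of components of a finite mixture diverges [7]. The maximum a posteriori (MAP) partition can also split a single population [8]. At the opposite extreme, with $N$ fixed and $d\to\infty$, the posterior can degenerate to one cluster or to $N$ singletons [9]. Remedies have changed the model or the likelihood [9, 10, 11].

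High-dimensional recovery results mostly concern a known number of clusters with separated means. They cover isotropic clusters [12, 13] and a common unknown covariance [14]. Different unknown covariances are treated in [15] at bounded $d$. We know of no previous description of the standard full-covariance posterior, over partitions with any number of clusters, when $N$ and $d$ grow together.

In this paper we give such a description, for boundedly many well-conditioned, non-spherical populations with concentrated quadratic forms. Between the two negative regimes lies a wide window in which the posterior splits no population and misplaces no point, although the Gaussian model may be wrong. Its only possible error is to merge whole populations. The mean-field entropy of [2], with an explicit penalty, determines which ones are merged. We also find the transition at which a weakly informative prior shatters the data, and the free energy at small fixed $d/N$ for a prior of scale $d$.

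The proof bounds the energy of every subset of the data, derives a separation margin from optimality itself, and removes the last errors by a cavity argument. It borrows the sequential decomposition of the marginal likelihood [16], the centroid identity for Bregman divergences [17], and standard net and randomised rounding arguments.

## 2. Model of the data and the partition posterior

The index set $[N]$ is divided into *populations* $I_1,\dots,I_L$ of sizes $N_\nu$. We write $\nu(i)$ for the population of $i$. The data $X$ are

$$x_i=m_{\nu(i)}+\Sigma_{\nu(i)}^{1/2}z_i, \tag{1}$$

where the $z_i\in\mathbb R^d$ are independent, with mean zero and identity covariance. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We fix an arbitrary constant $b\ge4$ and assume:

**(A1)** $N_\nu\ge N/b$, $\ b^{-1}I\preceq\Sigma_\nu\preceq bI$ and $|m_\nu|\le d^b$.

**(A2)** $\log\mathbb E\exp(z_i^TAz_i-\operatorname{Tr}A)\le b\|A\|_F^2$ for all symmetric $A$ with $\|A\|\le1/b$.

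**(A3)** The populations are not spherical:

$$\chi_\nu:=\frac d2\log\frac{\operatorname{Tr}\Sigma_\nu/d}{(\det\Sigma_\nu)^{1/d}}\ \ge\ \frac db. \tag{2}$$

Condition (A2) is the Hanson–Wright inequality. For suitable $b$ it holds for independent sub-Gaussian coordinates [18], including discrete ones, and for vectors with the convex concentration property [19].

The inference treats each cluster as Gaussian. Its covariance $\Sigma$ has an inverse-Wishart prior with $r$ degrees of freedom and scale matrix $\psi I$, and its mean has prior $\mathcal N(0,\Sigma/\kappa)$. The *energy* of a cluster $S$ is its negative log marginal likelihood. With $M=|S|$ and $n=r+M$, it equals

$$E(S)=\frac{Md}2\log\pi+\frac d2\log\frac{\kappa+M}{\kappa}-\log\frac{\Gamma_d(n/2)}{\Gamma_d(r/2)}-\frac{rd}2\log\psi+\frac n2\log\det\Psi_S, \tag{3}$$

$$\Psi_S=\psi I+\sum_{i\in S}x_ix_i^T-\frac1{\kappa+M}\Big(\sum_{i\in S}x_i\Big)\Big(\sum_{i\in S}x_i\Big)^T, \tag{4}$$

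where $\Gamma_d$ is the multivariate gamma function. A partition $\mathcal C$ has energy $E(\mathcal C)=\sum_{S\in\mathcal C}E(S)$. This is the quantity $N\hat F_N$ of [3], without the Laplace approximation. Given a prior $P(\mathcal C)$, we study

$$P_\beta(\mathcal C|X)=Z_\beta^{-1}P(\mathcal C)\,e^{-\beta E(\mathcal C)},\qquad \beta\ge 1/b. \tag{5}$$

The posterior is the case $\beta=1$. The priors are assumed to satisfy:

**(A4)** $d\le r\le bd$, $\ 1\le\psi\le d$ and $1/b\le\kappa\le b$.

**(A5)** $P(\mathcal C)\ge N^{-bN}$ for all $\mathcal C$. Moving one point out of a non-singleton cluster, into an existing or a new cluster, multiplies $P(\mathcal C)$ by at most $N^b$.

Dirichlet process and Pitman–Yor priors with fixed parameters satisfy (A5), by their product formulas. So does the uniform prior of [3], which gives probability $1/(N\,\mathcal S(N,K))$ to each partition with $K$ clusters. Indeed, the Stirling numbers obey $\mathcal S(N,K)\le N^2\mathcal S(N,K+1)$ for $K<N$, because every $K$-partition arises by merging two clusters of a $(K+1)$-partition.

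## 3. Phases of the posterior

### 3.1. Recovery and merging

A *block* is a nonempty union of populations, and a *coarsening* is a partition of $[N]$ into blocks. Define the Occam penalty

$$\Omega=\frac{d^2}4\log\frac Nd+\frac{rd}2\log\frac d\psi,\qquad\lambda=\frac\Omega N. \tag{6}$$

For a block $B$ let $\Sigma_B=|B|^{-1}\sum_{i\in B}\Sigma_{\nu(i)}$. For a coarsening $\mathcal B$ put

$$\Phi(\mathcal B)=\sum_{B\in\mathcal B}[J(B)+\Omega],\qquad J(B)=\frac12\sum_{i\in B}\log\frac{\det\Sigma_B}{\det\Sigma_{\nu(i)}}. \tag{7}$$

Up to a constant and an error $O(N\log d)$, the sum $\sum_BJ(B)$ is $N$ times the mean-field entropy of [2].

**Theorem 1.** *There is $c=c(b)>0$, and for each $\eta>0$ there is $A_0=A_0(b,\eta)$, with the following property. Assume (A1)–(A5) and*

$$N\ge A_0d,\qquad A_0\log N\le\lambda\le d/A_0. \tag{8}$$

*Then, with probability at least $1-1/N$ over the data,*

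$$P_\beta\big(\mathcal C\text{ is a coarsening and }\Phi(\mathcal C)\le\min\Phi+\eta\Omega\ \big|\ X\big)\ \ge\ 1-e^{-c\beta\lambda}.$$

For $\psi=d$, condition (8) holds when $d\ll N\ll d^2$, and also for large $d$ at small fixed $d/N$. For $\psi=1$ it holds when $d\log d\ll N\ll d^2$. There are boundedly many coarsenings, so for large $A_0$ the MAP partition is one of those described.

Let $L_B$ be the number of populations in $B$, and put $J_*=\min_{L_B\ge2}J(B)/(L_B-1)$, with $J_*=\infty$ if $L=1$. The true partition has $\Phi=L\Omega$, and

$$\Phi(\mathcal B)-L\Omega=\sum_{B\in\mathcal B}[J(B)-(L_B-1)\Omega].$$

Under the hypotheses of Theorem 1, and with the same probabilities, we obtain a sharp threshold:

- If $J_*\ge(1+2\eta)\Omega$, then $\mathcal C$ is exactly the true partition.
- If $J_*\le(1-2\eta)\Omega$, then $\mathcal C$ has fewer than $L$ clusters.

For two populations of equal size, $J_*/N$ is the Bhattacharyya distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$, and its critical value is $\lambda$. The means do not enter. If $\Sigma_1=\Sigma_2$, the two populations are merged even when their means are a distance $d^b$ apart.

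### 3.2. Shattering

We now consider weakly informative priors, such as $r=d+2$ and $\psi=1$, below the window. A *family* is a set of disjoint blocks, which may be empty or leave some populations uncovered. We extend (7) to families by

$$\Phi(\mathcal B)=\sum_{B\in\mathcal B}[J(B)+\Omega]+\sum_{\nu\text{ uncovered}}N_\nu\chi_\nu. \tag{9}$$

**Theorem 2.** *Assume (A1)–(A5), $\psi\le b$, $r\le d+b$ and $d\le N\le bd\log d$. Let $\eta>0$ and $d\ge d_0(b,\eta)$. With the same probabilities as in Theorem 1, there is a family $\mathcal B$, depending on $\mathcal C$, such that:*

1. *$\Phi(\mathcal B)$ is within $\eta\Omega$ of the minimum of (9) over all families.*
2. *The clusters of $\mathcal C$ with more than $\eta d$ points correspond one-to-one to the blocks of $\mathcal B$, and each differs from its block in at most $\eta N$ points.*
3. *If $\mathcal B$ covers $[N]$, then $\mathcal C=\mathcal B$.*

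Here $\Omega\sim\frac12d^2\log d$. For a single population the transition is therefore at

$$N_c=\frac{d\log d}{\log\big[(\operatorname{Tr}\Sigma_1/d)/(\det\Sigma_1)^{1/d}\big]}.$$

For fixed $\varepsilon>0$, all clusters have size $o(d)$ if $N\le(1-\varepsilon)N_c$, and there is exactly one cluster if $N\ge(1+\varepsilon)N_c$. Since $b$ may be enlarged, Theorems 1 and 2 together cover the range $d\le N\ll d^2$ for these priors.

### 3.3. Finite $d/N$

Take $\psi=d$. For a block $B$, with sums running over its populations, let $(\zeta_\nu)$ be the unique positive solution [20] of

$$\frac1{\zeta_\nu}=1+\operatorname{Tr}\,\Sigma_\nu\Big(dI+\sum_{\nu'}N_{\nu'}\zeta_{\nu'}\Sigma_{\nu'}\Big)^{-1}.$$

Let $\bar E(B)$ be (3) with $\log\det\Psi_B$ replaced by

$$\mathcal V(B)=\log\det\Big(dI+\sum_\nu N_\nu\zeta_\nu\Sigma_\nu\Big)+\sum_\nu N_\nu(\zeta_\nu-1-\log\zeta_\nu). \tag{10}$$

**Theorem 3.** *There is $\alpha_0(b)>0$ with the following property. Assume (A1)–(A5), $\psi=d\to\infty$ and $d/N\to\alpha\in(0,\alpha_0)$. Then, in probability,*

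$$-\beta^{-1}\log Z_\beta=\min_{\text{coarsenings }\mathcal B}\ \sum_{B\in\mathcal B}\bar E(B)+o(d^2),$$

*and $P_\beta$ concentrates on the coarsenings that attain this minimum up to $o(d^2)$.*

### 3.4. Limits of the window

The condition $\lambda\ge A_0\log N$ is optimal up to the constant, and (A3) cannot be dropped.

**Proposition 4.** *Take the uniform partition prior, assume (A4), and let $d\to\infty$.*

*(i) Let $b\ge20$ and $\eta\in(0,1)$. Let $N$ and $d$ be even, with $2d\le N\le d^b$ and $\lambda\le(1-\eta)\log N$. There are two Gaussian populations satisfying (A1)–(A3) for which the total $P_\beta$-mass of the coarsenings tends to zero in probability.*

*(ii) Let $\psi\le b$ and $r\le d+b$, and let (8) hold with $A_0\to\infty$. For a single population $\mathcal N(0,I)$, the mass of the true partition tends to zero in probability.*

## 4. Energy of a single cluster

### 4.1. Conventions and exact identities

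We prove Theorems 1 and 2 together, along a sequence of instances with $b$ fixed. In *regime I*, (8) holds with $A_0\to\infty$. In *regime II*, the hypotheses of Theorem 2 hold with $d\to\infty$. It suffices to treat all late members of every such sequence, since otherwise the counterexamples would form one.

Positive constants $c,C,C_1,C_2$ depend only on $b$. All $o(\cdot)$ bounds are deterministic and uniform over subsets and partitions. Lemmas about the data hold on an event of probability $1-O(N^{-2})$, simultaneously for all the sets they mention.

Put $u_M=M\log(eN/M)$ and $\Xi_M=d^2+u_M\log N$. Let $\Omega_M$ be $\Omega$ with $M$ in place of $N$. In both regimes,

$$d\to\infty,\qquad d\le N\le d^2,\qquad \Xi_M\le\Xi_N=d^2+N\log N=o(\Omega). \tag{11}$$

In regime I this follows from $A_0N\log N\le\Omega\le Cd^2\log N$ and $N\ge A_0d$.

For deterministic symmetric $A_i$, (A2) and the Chernoff bound give, with probability at least $1-2e^{-t}$,

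$$\Big|\sum_i(z_i^TA_iz_i-\operatorname{Tr}A_i)\Big|\le C\Big(t\sum_i\|A_i\|_F^2\Big)^{1/2}+Ct\max_i\|A_i\|. \tag{12}$$

There are at most $e^{u_M}$ sets of size $M$, and $u_M\ge\log N$. The choice $t=4u_M$ thus permits a union bound over all sets. In particular, $|x_i-m_{\nu(i)}|^2=\operatorname{Tr}\Sigma_{\nu(i)}+o(d)$ for every $i$.

We first separate off the means. By rotation invariance we may assume that they lie in the span of the last $L$ coordinates. Let $w_i$ consist of the first $p=d-L$ coordinates of $x_i$. It is centred, with a covariance $U_{\nu(i)}$ whose spectrum lies in $[1/b,b]$. Let $v_i\in\mathbb R^{L+1}$ consist of the other coordinates followed by a $1$. The matrix

$$\widetilde W_S=\operatorname{diag}(\psi I_d,\kappa)+\sum_{i\in S}(w_i,v_i)(w_i,v_i)^T$$

has determinant $(\kappa+M)\det\Psi_S$. Let $W_S=\psi I+\sum_{i\in S}w_iw_i^T$ be its upper left block. The Schur complement $G_S$ of this block satisfies

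$$a^TG_Sa=a^TG_\emptyset a+\min_\gamma\Big[\psi|\gamma|^2+\sum_{i\in S}(a\cdot v_i-\gamma\cdot w_i)^2\Big], \tag{13}$$

where $G_\emptyset=\operatorname{diag}(\psi I_L,\kappa)$. Hence $G_S$ increases with $S$, and $|\log\det(G_S/n)|\le C\log N$. With $V_S=W_S/n$, equation (3) becomes

$$E(S)=g(M)+\frac n2\log\det V_S+\frac n2\log\det\frac{G_S}n. \tag{14}$$

The function $g$ is deterministic. For $M\ge d$ it satisfies (Appendix A)

$$\begin{aligned}g(M)&=\tfrac12Md\log(2\pi e)+\Omega_M+O(d^2+d\log M),\\ g(M+1)-g(M)&=\tfrac12d\log(2\pi e)+O(d^2/M).\end{aligned} \tag{15}$$

For positive definite $p\times p$ matrices define

$$\ell_i(V)=\tfrac12[\log\det V+w_i^TV^{-1}w_i-p],\qquad D(U\|V)=\tfrac12[\operatorname{Tr}V^{-1}U-p-\log\det V^{-1}U].$$

Then $\ell_i(V)-\ell_i(U_{\nu(i)})$ has mean $D(U_{\nu(i)}\|V)$. When both spectra lie in a fixed compact subset of $(0,\infty)$, $D(U\|V)$ is comparable to $\|U-V\|_F^2$. Expanding the definitions gives, for every $V$,

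$$\frac n2\log\det V_S=\sum_{i\in S}\ell_i(V)+\rho(V)-nD(V_S\|V), \tag{16}$$

where $\rho(V)=\frac12[\psi\operatorname{Tr}V^{-1}+r\log\det V-rp]$. With $U_S=M^{-1}\sum_{i\in S}U_{\nu(i)}$, we also have the centroid identity

$$\sum_{i\in S}D(U_{\nu(i)}\|V)=J(S)+M\,D(U_S\|V),\qquad J(S):=\sum_{i\in S}D(U_{\nu(i)}\|U_S). \tag{17}$$

Deleting $L$ coordinates changes each log-determinant in (7) by $O(1)$. On blocks this $J$ therefore differs from that of (7) by $O(N)=o(\Omega)$, and we use it throughout Sections 4 and 5.

Finally, we subtract a baseline whose total does not depend on the partition:

$$R(S)=E(S)-\sum_{i\in S}\epsilon_i,\qquad \epsilon_i=\frac d2\log(2\pi e)+\ell_i(U_{\nu(i)}). \tag{18}$$

By (12), $\epsilon_i=\frac12\log\det(2\pi e\Sigma_{\nu(i)})+o(d)$. We may replace $E(\mathcal C)$ in (5) by $R(\mathcal C)=\sum_{S\in\mathcal C}R(S)$.

### 4.2. Clusters much larger than the dimension

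Let $Z_S=\sum_{i\in S}(w_iw_i^T-U_{\nu(i)})$. The following bounds are proved in Appendix B. They also hold for $\sum_{i\in S}(z_iz_i^T-I)$.

**Lemma 1.** *There is $C_1\ge b$ such that:*

1. *$\|Z_S\|_F^2\le CM\Xi_M$.*
2. *If $M\ge C_1d$, at most $Cu_M/M$ singular values of $Z_S$ exceed $M/(2b)$.*
3. *If $M+d=o(N)$, then $\|Z_S\|=o(N)$.*
4. *$\|Z_B\|\le C\sqrt{Nd}$ for every block $B$.*

**Lemma 2.** *If $M\ge C_1d$, then*

$$|R(S)-J(S)-\Omega_M|\le C\big(\Xi_M+\sqrt{J(S)\Xi_M}\big).$$

*Moreover, there is $C_2\ge C_1$ such that*

$$R(S)\ge\tfrac12J(S)+\tfrac12\Omega_M\qquad\text{for }M\ge C_2d. \tag{19}$$

*Proof.* Use (14)–(16) with $V=U_S$, and note that $n\le2M$. The term $\rho(U_S)$ is $O(d^2)$, and the term containing $G_S$ is $O(M\log N)$. By (12),

$$\sum_{i\in S}[\ell_i(U_S)-\ell_i(U_{\nu(i)})]=J(S)+O\big(\sqrt{J(S)u_M}+u_M\big).$$

It remains to bound $nD(V_S\|U_S)=\frac n2\sum_j(\sigma_j-1-\log\sigma_j)$, where the $\sigma_j$ are the eigenvalues of $U_S^{-1}V_S$. We have $n(V_S-U_S)=Z_S+\psi I-rU_S$. Lemma 1(1) therefore gives $n\sum_j(\sigma_j-1)^2\le C\Xi_M$, which controls the terms with $\sigma_j\ge1/4$.

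Since $nV_S\succeq MU_S+Z_S$, Lemma 1(2) leaves at most $Cu_M/M$ other eigenvalues. Each is at least $1/(bn)$, so together they contribute at most $Cu_M\log N$. This proves the first claim.

It follows that $R(S)\ge\frac12J(S)+\Omega_M-C\Xi_M$. If $C_2d\le M\le d^{3/2}$, then $\Xi_M\le2d^2$ and $\Omega_M\ge\frac14d^2\log C_2$. If $M\ge d^{3/2}$, then (11) gives $\Omega_M\ge\Omega/2$ and $\Xi_M=o(\Omega)$. Taking $C_2$ large proves (19). ∎

### 4.3. Clusters of size $O(d)$

For these sizes the sample covariance is not close to its mean. We instead add the points one at a time.

**Lemma 3.** *If $M\le C_2d$, then $R(S)\ge cMd$. In regime II such sets also satisfy*

$$R(S)\ge\sum_{i\in S}\chi_{\nu(i)}+cM^2\log d-o(Md),$$

*and $R(S)\le M\chi_\nu+o(Md)$ whenever $S\subset I_\nu$ and $\sqrt d\le M\le3\sqrt d$.*

*Proof.* Order $S$ by index. Let $\Psi_k$ be the matrix (4) for the first $k$ points, and $\hat m_k$ their posterior mean. Let $x_i$ be the next point, from population $\nu$, and put

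$$q=(x_i-\hat m_k)^T\Psi_k^{-1}(x_i-\hat m_k),\qquad \vartheta=\frac{\kappa+k}{\kappa+k+1}.$$

Then $\Psi_{k+1}=\Psi_k+\vartheta(x_i-\hat m_k)(x_i-\hat m_k)^T$. The energy increases by minus the logarithm of the Student density

$$\frac{\Gamma((r+k+1)/2)}{\Gamma((r+k+1-d)/2)}\Big(\frac\vartheta\pi\Big)^{d/2}\frac{(1+\vartheta q)^{-(r+k+1)/2}}{\sqrt{\det\Psi_k}}.$$

Let $\Delta_k$ be the corresponding increment of $R$. The density is at most $d^{Cd}$, so $\Delta_k\ge-Cd\log d$ at every step.

The density is also a mixture of the Gaussians $\mathcal N(\hat m_k,s\Psi_k)$ over $s>0$. Bounding it by the maximum over $s$ gives

$$\Delta_k\ge\frac d2\log\frac{\psi q}d-\frac12\log\det H-o(d),\qquad H=\psi\,\Sigma_\nu^{1/2}\Psi_k^{-1}\Sigma_\nu^{1/2}. \tag{20}$$

Here $\psi q=(z_i+a)^TH(z_i+a)$, where $H$ and $a$ depend only on earlier points.

*Good and bad steps.* The matrix $H$ may have a few dominant eigenvalues. Let $j=\lceil\sqrt d\rceil$, and obtain $H'\preceq H$ by lowering the $j$ largest eigenvalues to the $j$th. Then $\|H'\|\le\operatorname{Tr}H'/j$. Let $\Pi$ be an orthogonal projection of rank $d-1$ that annihilates $H'^{1/2}a$. Then

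$$\psi q\ge z_i^TH'^{1/2}\Pi H'^{1/2}z_i.$$

The matrix of this form has trace at least $(1-1/j)\operatorname{Tr}H'$ and squared Frobenius norm at most $(\operatorname{Tr}H')^2/j$. Apply (12) with $t=d^{1/4}$, conditionally on the earlier points. With probability at least $1-2e^{-d^{1/4}}$,

$$\psi q\ge(1-Cd^{-1/8})\operatorname{Tr}H'.$$

Call the step *good* if this holds, and *bad* otherwise.

A given $S$ has more than $Md^{-1/8}$ bad steps with probability at most $4^Me^{-Md^{1/8}}$. There are at most $d^{2M}$ sets of size $M$, so we may assume that no set does. Bad steps then lose only $o(Md)$ in total.

*Lower bounds.* The condition number of $H$ is at most $d^C$. The arithmetic–geometric mean inequality gives

$$d\log(\operatorname{Tr}H'/d)\ge\log\det H'\ge\log\det H-Cj\log d.$$

By (20), every good step therefore has $\Delta_k\ge-o(d)$.

Early steps contribute more. The matrix $\Sigma_\nu-H$ is positive semidefinite of rank at most $k$, so $\operatorname{Tr}H'\ge\operatorname{Tr}\Sigma_\nu-b(k+j)$. For a good step with $k\le k_0:=d/(2b^3)$, (20) gives

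$$\Delta_k\ge\chi_\nu-b^2k+\tfrac12\log\det(\Psi_k/\psi)-o(d). \tag{21}$$

By (A3) this is at least $d/(2b)-o(d)$. There are at least $cM$ such steps, so $R(S)\ge cMd$.

In regime II each of these steps has $q\ge cd$, and so multiplies $\det\Psi_k$ by $1+\vartheta q\ge cd$. Hence $\log\det(\Psi_k/\psi)\ge k\log(cd)-o(d)$ for $k\le k_0$, and (21) becomes

$$\Delta_k\ge\chi_\nu+\tfrac13k\log d-o(d).$$

Summation proves the second claim when $M\le k_0$. When $M>k_0$ it gives $R(S)\ge cd^2\log d$, which suffices because $\sum_{i\in S}\chi_{\nu(i)}=O(d^2)$.

*Upper bound.* For $S\subset I_\nu$, completing the square shows that

$$\Psi_S\preceq\psi I+\sum_{i\in S}(x_i-m_\nu)(x_i-m_\nu)^T+\kappa m_\nu m_\nu^T.$$

For $\sqrt d\le M\le3\sqrt d$, Hadamard's inequality then gives $\log\det(\Psi_S/\psi)\le M\log(\operatorname{Tr}\Sigma_\nu/\psi)+o(M)$. Also $n=d+O(\sqrt d)$, and by Stirling's formula

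$$\log\frac{\Gamma_d(n/2)}{\Gamma_d(r/2)}=\sum_{k=1}^M\log\frac{\Gamma((r+k)/2)}{\Gamma((r+k-d)/2)}=\frac{Md}2\log\frac d{2e}+o(Md).$$

Substituting in (3) gives $E(S)\le\frac12Md\log(2\pi e\operatorname{Tr}\Sigma_\nu/d)+o(Md)$, which is the last claim. ∎

## 5. Low-energy states

### 5.1. Reduction to mean-field theory

Call a cluster *large* if it has at least $M_*$ points, and *small* otherwise. We also assign a price $h_\nu$ to each point of population $\nu$ that lies in a small cluster:

$$(M_*,h_\nu)=\begin{cases}\big(N/\log(N/d),\ 2b^2\lambda\big)&\text{in regime I},\\ \big(d\sqrt{\log d},\ \chi_\nu\big)&\text{in regime II}.\end{cases}$$

In both regimes $h_\nu\le C\lambda$, $M_*/d\to\infty$, and $\Omega_M=(1-o(1))\Omega$ for large clusters. Every small cluster satisfies

$$R(S)\ge(1-o(1))\sum_{i\in S}h_{\nu(i)}. \tag{22}$$

For $M\le C_2d$ this follows from Lemma 3, using $\lambda=o(d)$ in regime I. For $C_2d\le M<M_*$ we use (19). In regime I, $\Omega_M/M$ is decreasing on this range and $\Omega_{M_*}/M_*\gg\lambda$. In regime II, $R(S)\ge\Omega/3$ while $\sum_{i\in S}h_{\nu(i)}=o(\Omega)$.

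The same bounds show that in regime II a small cluster with $M>\eta d$ has $R(S)\ge\sum_{i\in S}h_{\nu(i)}+c_\eta\Omega$, for some $c_\eta>0$.

Define $\Phi$ on families by (9), with $h_\nu$ in place of $\chi_\nu$. Its minimum satisfies $\Phi_*\le L\Omega\le b\Omega$. Call a family *near-optimal* if $\Phi\le\Phi_*+o(\Omega)$.

In regime I an uncovered population costs at least $2b\Omega$, so near-optimal families are coarsenings. In regime II, if a nonempty family is near-optimal, comparison with the empty family gives $\Omega\le CNd$, and so $N\ge cd\log d$. Thus, in either regime, the existence of a nonempty near-optimal family implies that

$$h_\nu\ge c\lambda,\qquad d=o(N),\qquad\text{all blocks are large}. \tag{23}$$

Take a minimising family, and cut each uncovered population into pieces with between $\sqrt d$ and $3\sqrt d$ points. By Lemmas 2 and 3, the resulting partition has $R\le\Phi_*+o(\Omega)$. Choose $\delta\to0$ so slowly that this error is at most $\delta\Omega/2$, that $N\log N=o(\delta\Omega)$, and that $\delta N\to\infty$.

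Call $\mathcal C$ a *low state* if $R(\mathcal C)\le\Phi_*+\delta\Omega$. By (A5),

$$P_\beta(\mathcal C\text{ is not a low state}\mid X)\le N^{bN}e^{-\beta\delta\Omega/2}\le e^{-\beta\lambda}. \tag{24}$$

### 5.2. Optimality implies separation

Put $D_{\nu B}=D(U_\nu\|U_B)$ for a block $B$, and $D_{\nu0}=h_\nu$. The *location* of a population in a family is its block, or $0$ if it is uncovered.

**Lemma 4.** *Let $\mathcal B$ be a nonempty near-optimal family, and let $y$ be the location of population $\nu$. For every other $y'\in\mathcal B\cup\{0\}$,*

$$D_{\nu y'}-D_{\nu y}\ge c(\lambda+D_{\nu y'}).$$

*Proof.* We first show that $D_{\nu y}+D_{\nu y'}\ge c\lambda$. If one of $y,y'$ is $0$, this follows from (23). Otherwise they are blocks $B,B'$. Merging them cannot lower $\Phi$ by more than $o(\Omega)$, so by (17)

$$(1-o(1))\Omega\le J(B\cup B')-J(B)-J(B')\le|B|\,D(U_B\|U_{B'}).$$

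Hence $\|U_B-U_{B'}\|_F^2\ge c\lambda$, and the triangle inequality gives the assertion.

Now move population $\nu$ from $y$ to $y'$, and put $\Delta=D_{\nu y'}-D_{\nu y}$. With the block covariances held fixed, the cost changes by $N_\nu\Delta$. Adding $I_\nu$ to a block $B$, or removing it, shifts the average covariance by a multiple of $U_\nu-U_B$, with a coefficient of modulus at least $1/b$. By (17), refitting that block saves at least $cND_{\nu B}$. This remains true if $B$ is emptied, since then $D_{\nu B}=0$.

At least one of $y,y'$ is a block, so near-optimality gives

$$\Delta\ge c\min(D_{\nu y},D_{\nu y'})-o(\lambda).$$

Consequently

$$D_{\nu y}+D_{\nu y'}=2\min(D_{\nu y},D_{\nu y'})+|\Delta|\le C\Delta+o(\lambda).$$

The left side is at least $c\lambda$, and the lemma follows. ∎

### 5.3. Macroscopic structure

**Lemma 5.** *Let $\mathcal C$ be a low state with large clusters $S_1,\dots,S_K$. There is a near-optimal family $\{B_1,\dots,B_K\}$ with $|S_\mu\triangle B_\mu|=o(N)$ for all $\mu$. In regime II, no small cluster has more than $\eta d$ points.*

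*Proof.* By (19) and (22), all clusters have $R\ge0$. Hence $K\le C$ and $J(S_\mu)\le C\Omega$. Let $S_0$ be the union of the small clusters. Lemma 2 and (22) give

$$K\Omega+\sum_{\mu=1}^KJ(S_\mu)+\sum_{i\in S_0}h_{\nu(i)}\le\Phi_*+\theta^2\Omega \tag{25}$$

for some positive $\theta\to0$.

Choose $f:[L]\to\{0,\dots,K\}$ at random, setting $f(\nu)=\mu$ with probability $a_{\nu\mu}=|I_\nu\cap S_\mu|/N_\nu$, independently for each $\nu$. Let $B_\mu^f$ be the union of the populations sent to $\mu$. Let $\mathcal B_f$ consist of the nonempty $B_\mu^f$ with $\mu\ge1$. The left side of (25) is the expectation of

$$K\Omega+\sum_{f(\nu)\ne0}N_\nu D(U_\nu\|U_{S_{f(\nu)}})+\sum_{f(\nu)=0}N_\nu h_\nu.$$

By (17), this random variable equals

$$\Phi(\mathcal B_f)+(K-|\mathcal B_f|)\,\Omega+\sum_{\mu\ge1:\ B^f_\mu\neq\emptyset}|B_\mu^f|\,D(U_{B_\mu^f}\|U_{S_\mu}), \tag{26}$$

which is always at least $\Phi_*$. In regime II a small cluster with more than $\eta d$ points would add $c_\eta\Omega$ to the left side of (25), so there is none.

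For every $f$ of probability at least $\theta$, the quantity (26) is at most $\Phi_*+\theta\Omega$. For such $f$ the family $\mathcal B_f$ is near-optimal, it has $K$ blocks, and

$$\|U_{B_\mu^f}-U_{S_\mu}\|_F^2=o(\lambda)\qquad(1\le\mu\le K).$$

Two such maps $f,f'$ cannot differ at exactly one population $\nu$. Suppose that they do. By symmetry we may assume that $f'(\nu)=\mu\ne0$. Adding $I_\nu$ to $B=B^f_\mu$ then shifts its average covariance by $o(\sqrt\lambda)$ in Frobenius norm. Thus $D_{\nu B}=o(\lambda)$, contrary to Lemma 4 for $\mathcal B_f$.

Take the most probable $f$, whose probability is at least $(K+1)^{-L}$. The preceding paragraph implies that $a_{\nu\mu}<(K+1)^L\theta$ whenever $\mu\ne f(\nu)$. So $\mathcal B_f$ has the required properties. ∎

### 5.4. Removal of the last errors

It remains to exclude $o(N)$ misplaced points. The following cavity estimate is proved in Appendix C.

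**Lemma 6.** *Suppose that $d=o(N)$. Let $S=(B\setminus T^-)\cup T^+$, where $B$ is a block, $T^-\subset B$ and $T^+\cap B=\emptyset$. If $T=T^+\cup T^-$ has $o(N)$ points, then*

$$R(S)-R(B)\ge\sum_{i\in T^+}D_{\nu(i)B}-\sum_{i\in T^-}D_{\nu(i)B}-o(1)\sum_{i\in T}(\lambda+D_{\nu(i)B}).$$

*Proof of Theorems 1 and 2.* Let $\mathcal C$ be a low state whose family $\mathcal B$ from Lemma 5 covers $[N]$. In regime I every low state is of this kind. Then $\mathcal C$ arises from $\mathcal B$ by moving $k=o(N)$ points out of their blocks, and $d=o(N)$ by (23).

Apply Lemma 6 to each large cluster and (22) to each small one. A point moved from $B$ to the location $y'$, with $y'=0$ for a small cluster, contributes at least

$$D_{\nu y'}-D_{\nu B}-o(\lambda+D_{\nu y'}+D_{\nu B})$$

to $R(\mathcal C)-R(\mathcal B)$. By Lemma 4 this is at least $c\lambda$. Therefore

$$R(\mathcal C)-R(\mathcal B)\ge c\lambda k.$$

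At most $N^{2k}$ partitions can be reached from $\mathcal B$ in $k$ moves. No block is emptied, so (A5) gives $P(\mathcal C)\le N^{bk}P(\mathcal B)$. There are boundedly many $\mathcal B$, and $\lambda/\log N\to\infty$. The low states with a covering family and $k\ge1$ thus have total mass at most

$$C\sum_{k\ge1}N^{(b+2)k}e^{-c\beta\lambda k}\le e^{-c\beta\lambda/2}.$$

By Lemma 5, all other low states satisfy the conclusion of the relevant theorem. Together with (24), this proves both theorems. ∎

## 6. Finite $d/N$ and the limits of the window

### 6.1. Proof of Theorem 3

For $\psi=d$ we have $\lambda/d\to\frac\alpha4\log\frac1\alpha$. If $\alpha_0$ is small, Theorem 1 applies with $\eta=1$, and the coarsenings carry almost all the mass. Their log prior probabilities are $O(N\log N)=o(d^2)$. It therefore suffices to show that $\log\det\Psi_B=\mathcal V(B)+o(d)$ in probability, for each block $B$.

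Put $y_i=x_i-m_{\nu(i)}$ and $F=\log\det(dI+\sum_{i\in B}y_iy_i^*)$. This matrix differs from $\Psi_B$ by one of rank at most $2L+1$, and both have spectrum in $[1,d^C]$. By interlacing, $F=\log\det\Psi_B+O(\log d)$.

We use the deterministic equivalent of Couillet, Debbah and Silverstein [20, Theorems 1 and 2], in the following special case. Let the $y_i$ be independent circular complex Gaussian vectors with covariances $\Sigma_{\nu(i)}$. Suppose that $L$ and $\|\Sigma_\nu\|$ are bounded, and that $N_\nu/d$ stays in a compact subset of $(0,\infty)$. Then $(F-\mathcal V(B))/d\to0$ in probability.

To transfer this to our data, replace the vectors by Gaussian ones, one at a time. With $y_i$ removed, the matrix is some $W\succeq dI$ independent of $y_i$, and

$$F=\log\det W+\log(1+y_i^*W^{-1}y_i).$$

Under either law of $y_i$, the quadratic form has conditional mean $\operatorname{Tr}\Sigma_{\nu(i)}W^{-1}$ and variance at most $C\|W^{-1}\|_F^2\le C/d$. Each replacement thus changes $\mathbb EF$ by $O(d^{-1/2})$, and all of them change it by $O(\sqrt d)$. The same variance bound and the Efron–Stein inequality give $\operatorname{Var}F=O(1)$ under both laws. ∎

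### 6.2. Proof of Proposition 4

(i) Let $\Lambda$ be diagonal, with equally many entries $+1$ and $-1$. Take two centred Gaussian populations of size $N/2$, with densities $q_\pm$ and covariances $(2I+\Lambda)(I\pm s\Lambda)$, where

$$-\frac d4\log(1-s^2)=\Big(1-\frac\eta2\Big)\log N.$$

Then $s\to0$, conditions (A1)–(A3) hold for large $d$, and (7) gives $J([N])=(1-\eta/2)N\log N$.

We first exclude the one-cluster partition. The hypotheses imply $d=o(N)$ and $d^2=o(N\log N)$. For each of the three blocks, standard Gaussian estimates [21] give, in probability,

$$\|\Psi_B/n-\Sigma_B\|=O(\sqrt{d/N}),\qquad \operatorname{Tr}\Sigma_B^{-1}(\Psi_B-n\Sigma_B)=O(d^2+\sqrt{Nd}).$$

Expanding the log-determinant to second order and using (15), we obtain

$$E(B)=\tfrac12|B|\log\det(2\pi e\Sigma_B)+\Omega+o(N\log N).$$

The energy of one cluster thus exceeds that of the true partition by at least $(\eta/2-o(1))N\log N$. Its prior advantage is at most $2^N$, so its mass vanishes.

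Next we exclude the true partition. We have $\int\sqrt{q_+q_-}=N^{-1+\eta/2}$. Under the density proportional to $\sqrt{q_+q_-}$, the variable $\log(q_+/q_-)$ has mean zero and variance $2s^2d=O(\log N)$. Jensen's inequality gives

$$\omega:=\int\min(q_+,q_-)=\int\sqrt{q_+q_-}\;e^{-|\log(q_+/q_-)|/2}\ge N^{-1+\eta/2-o(1)}.$$

Generate each point, with probability $\omega$, from the common density $\min(q_+,q_-)/\omega$, and mark it when this happens. The numbers $k_\pm$ of marked points in the two populations tend to infinity in probability.

Given the marks, the law of the data is invariant under exchanging two marked points, and (5) is equivariant under such exchanges. The true partition therefore has the same conditional expected mass as $k_+k_-$ other partitions. That expected mass is at most $1/(1+k_+k_-)$, which tends to zero in probability.

(ii) Lemma 2 does not use (A3), so $R([N])=(1+o(1))\Omega$. For a singleton, (3) and Stirling's formula give

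$$E(\{i\})=\frac d2\log\frac{2\pi e|x_i|^2}d+O(\log d)\le\frac d2\log(2\pi e)+\frac{|x_i|^2-d}2+O(\log d).$$

With probability tending to one, $|x_i|^2-|w_i|^2\le C\log N$ for all $i$, and so $R(\{i\})\le C\log N$. The partition into singletons then has $R\le CN\log N=o(\Omega)$. By (A5) it overwhelms the true partition. ∎

## 7. Discussion

For data satisfying (A1)–(A3), both possibilities raised in [3] occur, and the scale of the prior decides between them. At small fixed $d/N$, a weakly informative prior shatters every population. The prior with $\psi=d$ keeps every population intact, and recovers the true partition when the covariances differ enough. The posterior probability of an error is then exponentially small in $d$.

The mechanism is a separation of scales. Overfitting, non-Gaussian shape, separated means and the partition prior together gain at most $O(d^2+N\log N)$ per large cluster, whereas each such cluster costs $\Omega$. For $\psi=d$ this cost is $\frac14d^2\log(N/d)$. The Laplace form of the energy used in [3] omits it, and BIC replaces it by the larger $\frac14d^2\log N$. This is consistent with the opposite failures observed there, although our constants are not explicit enough to cover that experiment.

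Several questions remain open. The threshold $J_*=\Omega$ belongs to this posterior, and is not an information-theoretic limit, since distant means are easily detected by other methods. It would be useful to know whether a hierarchical prior can lower the threshold while retaining robustness. We have not treated growing $L$, unbounded condition numbers, or $\psi=d$ with $d/N$ above $\alpha_0$. Finally, our results concern equilibrium, and do not show that population dynamics or a Gibbs sampler reaches it quickly.

## Appendix A. The function $g$

From (3) and (14),

$$g(M)=\frac{Md}2\log\pi+\frac{nd}2\log n-\frac{rd}2\log\psi-\log\frac{\Gamma_d(n/2)}{\Gamma_d(r/2)}+\frac n2\log\frac n{\kappa+M}+\frac d2\log\frac{\kappa+M}\kappa.$$

For $M\ge d$, the last two terms are $O(d\log M)$, with increments $O(d/M)$.

For $x\ge1/2$ we have $\log\Gamma(x)=x\log(x/e)+O(\log(2+x))$. Also $-j\le(s-j)\log(1-j/s)\le0$ for $0\le j<s$. Since $\Gamma_d(s/2)=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma((s-j)/2)$, it follows for $s\ge d$ that

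$$\log\Gamma_d(s/2)=\frac{sd}2\log\frac s{2e}-\frac{d^2}4\log s+O(d^2+d\log s).$$

Taking $s=n$ and $s=r$ gives the first line of (15).

For the second line, note that $n\ge2d$ and $(\log\Gamma)'(x)=\log x+O(1/x)$. The increment of $\log\Gamma_d(n/2)$ is therefore

$$\log\frac{\Gamma((n+1)/2)}{\Gamma((n+1-d)/2)}=\frac d2\log\frac n2+O(d^2/n).$$

The increment of $\frac12nd\log n$ is $\frac12d\log(en)+O(d/n)$. Combining these proves the claim.

## Appendix B. Uniform bounds on sample covariances

We prove Lemma 1. Let $s_k$ be the $k$th largest singular value of $Z_S$. Then $ks_k\le\sup\operatorname{Tr}(Y^TZ_SY')$, where $Y,Y'$ range over the $p\times k$ matrices of operator norm at most one. This unit ball has a $1/4$-net of size at most $9^{pk}$ [21]. By bilinearity, the supremum is at most twice the maximum over pairs from the net.

For a fixed pair, the trace is a sum of the form (12), with $\|A_i\|\le b$ and $\|A_i\|_F^2\le b^2k$. Take $t=6dk+4u_M$. A union bound over the net, $k$ and $S$ gives

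$$s_k\le C\big(\sqrt{M\tau_k}+\tau_k\big),\qquad\tau_k=d+u_M/k. \tag{B.1}$$

For part 1, sum the squares of (B.1) over $k\le\min(M,p)$. The result is at most

$$C(Md^2+Mu_M\log d+u_M^2)\le CM\Xi_M.$$

If $M<k\le p$, then $s_k\le bM$, because $\sum_{i\in S}w_iw_i^T$ has rank at most $M$. These terms add at most $b^2Md^2$.

For part 2, take $k=\lceil C_1u_M/M\rceil$. There is nothing to prove if $k>p$. Otherwise $\tau_k\le2M/C_1$, and we choose $C_1$ large. Part 3 is the case $k=1$.

For part 4, take $k=1$ and $t=6d$, with a union bound over the net and the at most $2^L$ blocks. The proof for the $z_i$ is identical. ∎

## Appendix C. The cavity estimate

We prove Lemma 6. Put $\xi=d^2/N+\log N$, which is $o(\lambda)$ by (11). Write $n_S=r+|S|$ and $n_B=r+|B|$. The sign $\pm$ is $+$ on $T^+$ and $-$ on $T^-$.

Apply (16) to both $S$ and $B$, with $V=V_B$. Together with (14), (15) and $|\log\det(G_B/n_B)|\le C\log N$, this gives

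$$R(S)-R(B)=\sum_{i\in T}\pm[\ell_i(V_B)-\ell_i(U_{\nu(i)})]-n_SD(V_S\|V_B)+\frac{n_S}2\log\frac{\det G_S}{\det G_B}+O(|T|\xi). \tag{C.1}$$

By Lemma 1(4), $\|V_B-U_B\|\le C\sqrt{d/N}$. Thus $V_B$ is well conditioned, and $\|V_B-U_B\|_F^2\le C\xi$. We treat the three terms of (C.1) in turn.

**The linear term.** Fix $i$ and $B$, and write $\nu=\nu(i)$. Let $V'=V_B-w_iw_i^T/n_B$ if $i\in B$, and $V'=V_B$ otherwise. Then $V'$ is independent of $w_i$. Since $|w_i|^2\le Cd$, we have $|\ell_i(V_B)-\ell_i(V')|\le Cd^2/N$ and $\|V'-U_B\|_F^2\le C\xi$.

Apply (12) conditionally on $V'$, with $t=4\log N$. For all $i$ and $B$,

$$|\ell_i(V')-\ell_i(U_\nu)-D(U_\nu\|V')|\le C\big(\sqrt{\xi D_{\nu B}}+\xi\big).$$

The gradient of $V\mapsto D(U_\nu\|V)$ is $\frac12V^{-1}(V-U_\nu)V^{-1}$, so $|D(U_\nu\|V')-D_{\nu B}|$ obeys the same bound. Hence

$$\ell_i(V_B)-\ell_i(U_\nu)=D_{\nu B}+o(\lambda+D_{\nu B}).$$

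**The quadratic term.** We have

$$n_S(V_S-V_B)=Z_{T^+}-Z_{T^-}+\sum_{i\in T}\pm(U_{\nu(i)}-V_B).$$

By Lemma 1(3) this has operator norm $o(N)$, so $V_S$ is also well conditioned. Lemma 1(1) and the Cauchy–Schwarz inequality give

$$n_SD(V_S\|V_B)\le C|T|\xi+\frac{C|T|}N\sum_{i\in T}(D_{\nu(i)B}+\xi)=o(1)\sum_{i\in T}(\lambda+D_{\nu(i)B}).$$

**The term containing the means.** Since $G_S\succeq G_{B\setminus T^-}$, it suffices to prove that

$$\log\det G_{B\setminus T^-}\ge\log\det G_B-C|T|\xi/N. \tag{C.2}$$

Make a deterministic linear change of the $v$-coordinates, transforming $G_\emptyset$ as well, so that $G_\emptyset+\sum_{i\in B}\mathbb Ev_iv_i^T=NI$. This leaves (C.2) unchanged. For $i\in I_\nu\subset B$ we now have $\mathbb Ev_iv_i^T\preceq bI$. Hence $(w_i,v_i)=\bar y_\nu+F_\nu z_i$, with $|\bar y_\nu|\le C$ and $\|F_\nu\|\le C$.

The spectral bounds in (A1), applied in the original coordinates, and $\mathbb Ew_i=0$ imply

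$$\mathbb E(\gamma\cdot w_i+a\cdot v_i)^2\ge b^{-1}|\gamma|^2+b^{-2}\,\mathbb E(a\cdot v_i)^2.$$

Therefore $Q=\mathbb E\widetilde W_B/N$ satisfies $b^{-2}I\preceq Q\preceq CI$.

By (A2) the $z_i$ are sub-Gaussian, so $|\sum_{i\in I_\nu}z_i|\le C\sqrt{Nd}$ except with probability $2e^{-d}$ [21]. With Lemma 1(4), this gives $\|\widetilde W_B/N-Q\|\le C\sqrt{d/N}$. In particular $W_B\succeq cNI$ and $G_B\succeq cNI$.

It also follows that the regression matrix $\hat\Theta=(\sum_{i\in B}v_iw_i^T)W_B^{-1}$ is within $C\sqrt{d/N}$, in operator norm, of a bounded deterministic matrix $\Theta$ with $L+1$ rows. By (12), $|v_i-\Theta w_i|^2\le C\log N$ for all $i\in B$. The residuals $\varrho_i=v_i-\hat\Theta w_i$ thus satisfy $|\varrho_i|^2\le C\xi$. By Lemma 1(3), both $\sum_{i\in T^-}w_iw_i^T$ and $\sum_{i\in T^-}\varrho_i\varrho_i^T$ have norm $o(N)$.

Shift $\gamma$ by $\hat\Theta^Ta$ in (13). Since $2\sum_{i\in T^-}w_iw_i^T\preceq W_B$,

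$$\begin{aligned}a^TG_{B\setminus T^-}a&=a^TG_Ba+\min_\gamma\Big[\gamma^TW_B\gamma-\sum_{i\in T^-}(a\cdot\varrho_i-\gamma\cdot w_i)^2\Big]\\&\ge a^TG_Ba-2\sum_{i\in T^-}(a\cdot\varrho_i)^2.\end{aligned}$$

The subtracted matrix has norm $o(N)$ and trace at most $C|T|\xi$, while $G_B\succeq cNI$. This proves (C.2). Substituting the three estimates in (C.1) proves Lemma 6. ∎
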